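# How Many Meter Readings Determine an Energy Breakdown?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing estimates appliance-level energy use by completing a low-rank home × appliance × month tensor from monthly bills and a few sub-meters. The sub-meters are installed gradually, so each reveals only a short final segment of one fiber. We ask when these data determine the tensor.

For a generic rank-$r$ tensor with $N$ appliances, the bills leave exactly $r(N+r-1)$ unknowns, however many homes and months there are. We prove that if the meters are in different homes and satisfy an explicit dispersion condition, counting readings gives the exact dimension of the set of completions. This set is finite if and only if every appliance has at least $r$ readings and the total is at least $r(N+r-1)$. One further reading makes the completion unique. Without dispersion, the threshold for finiteness is correct up to $r(K-1)$ readings, where $K\le r$ is the largest effective meter age. It is not always exact: we give a family of deployments that meets the count and has finitely many completions precisely when $r$ is even.

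**Keywords:** tensor completion, identifiability, energy breakdown

## 1 Introduction

An itemized energy bill tells a household where it can save, but metering every appliance in every home is expensive. Jia, Batra, Wang and Whitehouse [1] address this with ActSense. Their method fits a low-rank tensor to the bills of all homes and to the readings of permanent sub-meters, a fixed number of which are added each month. Their analysis compares error bounds for one selection step, assuming a suitably initialized local solver. It does not say whether a different tensor fits the same data equally well. This leads to our question: *at what point in a staggered deployment do the bills and meter readings determine the energy breakdown of every home?*

Three features separate this question from standard completion problems. First, one slice of the tensor is fully known, and it determines the home and season factors only up to a change of basis. Second, the readings are strongly correlated. All readings of a meter share a home factor, and all meters share the latest season factors. Third, no appliance need have as many as $r$ meters, and no meter need have run for $r$ months. There may then be no observed subtensor that can be decomposed on its own.

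In this work, we show that for dispersed deployments the answer depends only on how many readings each appliance has received (Theorem 1). The threshold for finiteness is exact, and the threshold for uniqueness is determined to within one reading. The result holds at every rank and applies to adaptive selection rules. The proof studies minimal sets of dependent readings, and uses Schubert calculus to show that such a set must already fix the unknown change of basis.

We also give a bound without the dispersion condition (Theorem 2), compute the optimal duration of a monthly roll-out in an explicit parameter range (Corollary 1), and exhibit two ways in which counting fails (Proposition 1).

## 2 Related Work

Low-rank models with an aggregate slice are used in ActSense [1] and GRATE [2]. Identifiability guarantees for aggregated or regularly sampled tensors [3, 4] decompose well-observed subtensors and then align the factors. Fiber sampling is studied in [5]. Ashraphijuo and Wang [6] give combinatorial conditions that range over subsets of the observations, and Hamaguchi and Tanigawa [7] treat uniformly random entries. These results do not give an exact reading count for partial fibers with staggered starts.

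Once a rank-$r$ slice is known, the other slices become commuting matrices. This is a classical reduction, and the recovery of such matrices from a common block of entries is studied by Coron, Notarnicola and Wiese [8] and by Koiran [9]. When all appliances are metered in the same $r$ homes for the same months, the data contain a full subtensor, and a sharp uniqueness bound is known [10, 11]. In our main setting, no fully observed subtensor involves two appliances.

The closest general statement is due to Gesmundo, Grosdos and Uschmajew [12]. They show that a point of a variety of dimension $d$ is identified by $d+1$ measurements drawn *independently* from an irreducible nondegenerate family. Meter readings are not independent, and Proposition 1 shows that this matters. The secant bounds of Blomenhofer and Casarotti [13] concern irreducible group representations and do not cover our observation patterns. To our knowledge, Theorem 1 is the first exact threshold for staggered metering.

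Our proofs borrow several ideas. Transferring a stress from one solution to another is Connelly's argument for global rigidity [14]; see [15] for rigidity methods for tensors and [10] for the related contact-locus method. Counting dimensions by rank follows the theory of general quiver representations [16]. The geometric inputs are a theorem of Eisenbud and Harris [17] and the trisecant lemma [18]. Our parity obstruction is analogous to Strassen's for $3\times n\times n$ tensors [19].

## 3 Methodology

We first define the problem and reduce it to commuting matrices. We then linearize it and state the identifiability results. Complete proofs are in the Supplementary.

### 3.1 Problem Statement

Let $r\ge2$. There are $M\ge r$ homes, $N\geq 1$ appliances and $T\ge r$ months, numbered backwards so that month 1 is the latest. The noiseless energy tensor is
$$\mathbf E_{ijk}=\sum_{l=1}^r h_{il}\,a_{jl}\,s_{kl},\qquad j=0,1,\dots,N,$$
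with factor matrices $H,A,S$.

- **Bills.** As in [1], the aggregate is an extra appliance, $j=0$. It is observed in all homes and months, including months before the first installation.
- **Meters.** A meter $x$ measures one appliance $j(x)$ in one home, whose factor we denote by $h_x$. If its *age* is $\mu_x$, it reports months $1,\dots,\mu_x$. A *deployment* is a set of meters on distinct <home, appliance> pairs, together with their ages.
- **Completions.** A completion is a complex tensor of CP rank at most $r$ that agrees with all bills and readings.

All results concern *generic* factors, meaning those outside a proper algebraic subset. They therefore hold for almost all nonnegative factors. There are finitely many deployments, so one exceptional set serves for all of them, and the deployment may be chosen adaptively.

### 3.2 What the Bills Determine

Rescale the factors so that $a_0=(1,\dots,1)$, and put $D_j=\operatorname{diag}(a_j)$. Let $\mathcal C$ be the set of simultaneously diagonalizable tuples $(B_1,\dots,B_N)$ of $r\times r$ matrices.

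**Lemma 1.** *Completions correspond bijectively to tuples $B\in\mathcal C$ such that*
$$s_k^\top B_{j(x)}h_x=s_k^\top D_{j(x)}h_x\qquad\text{for all meters }x\text{ and all }k\le\mu_x .$$

Since $s_1,\dots,s_r$ form a basis, the readings of a meter beyond month $r$ add nothing. If an appliance has more than $r$ meters, the homes of its $r$ oldest meters form a basis, so its other meters add nothing either.

**From now on, we cap all ages at $r$ and keep at most the $r$ oldest meters of each appliance.** Let $c_j$ be the resulting number of readings of appliance $j$, and put
$$c=\sum_j c_j,\qquad d_j=(c_j-r)_+,$$
$$\delta=\sum_j(r-c_j)_+ +\Big(r(r-1)-\sum_j d_j\Big)_+ .$$
Each appliance has $r$ unknown eigenvalues, and only its surplus $d_j$ can constrain the $r(r-1)$ parameters of the common eigenbasis. Thus $\delta$ is the expected dimension of the set of completions. It vanishes exactly when
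$$c_j\ge r\ \text{ for all }j,\qquad c\ge r(N+r-1).\tag{1}$$

### 3.3 Dependent Readings

Let $F_k=\operatorname{span}(s_1,\dots,s_k)$. Let $U_j$ be the span of the $c_j$ matrices $s_kh_x^\top$ with $j(x)=j$ and $k\le\mu_x$. Write $U_j^0$ for its subspace of matrices with zero diagonal, and put $W=\sum_j[D_j,U_j^0]$, where the bracket is the commutator.

**Lemma 2.** *The map $\operatorname{diag}:U_j\to\mathbb C^r$ has rank $\min(c_j,r)$, so $\dim U_j^0=d_j$. The set of completions has dimension*
$$\sum_j(r-c_j)_+ +r(r-1)-\dim W\ \ge\ \delta .\tag{2}$$
*If the true factors are positive, the completions with positive factors contain a real manifold of the same dimension.*

In particular, (1) is necessary for finiteness in every deployment. The difficulty is to prove equality in (2).

Given coefficients $\omega=(\omega_{xk})_{k\le\mu_x}$, set
$$f_x=\sum_{k\le\mu_x}\omega_{xk}s_k,\qquad \Omega_j=\sum_{j(x)=j}f_xh_x^\top .$$
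We call $\omega$ a *stress* if
$$\operatorname{diag}\Omega_j=0\ \text{ for all }j,\qquad \sum_j[D_j,\Omega_j]=0.\tag{3}$$
Stresses are the linear dependencies among the linearized readings. They form a space of dimension $\sum_jd_j-\dim W$.

To *shorten* a meter is to reduce its age by one, deleting it if the age reaches zero. A *circuit* is a deployment that has a nonzero stress, but has none once any meter is shortened.

### 3.4 Exact Identifiability

**Definition.** A deployment is *dispersed* if no home has two meters and the following holds for every appliance and every integer $e\ge2$: at most $(e+1)r/2$ of the appliance's readings come from its $e$ oldest meters or from the $e$ latest months.

Suppose appliance $j$ has $p_j$ meters, with largest age $K_j$. It satisfies this requirement whenever
$$c_j\le 3r/2\qquad\text{or}\qquad p_j+K_j\le r/2+\sqrt{2r}.\tag{4}$$
The first case is immediate. In the second, for $1\le e\le\min(p_j,K_j)$ the count is at most $e(p_j+K_j-e)$, and $\sqrt{2r}\le e+r/(2e)$. Larger values of $e$ add no readings. Shortening meters preserves dispersion.

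**Lemma 3.** *Consider a dispersed circuit with meters on exactly $n$ appliances.*

1. *It has $r(n+r-1)+1$ readings, and $\dim W=r(r-1)$.*
2. *Its stress $\omega\neq0$ is unique up to scale, and $(A,S,\omega)$ is generic. That is, for generic factors it lies in any prescribed dense open set of triples that is invariant under scaling $\omega$.*
3. *The numbers $e_j=\dim\operatorname{span}\{f_x:j(x)=j\}$ satisfy $\sum_j(e_j-1)\ge r$, where the sum is over these $n$ appliances.*

**Theorem 1.** *For every dispersed deployment:*

1. *The set of completions has dimension exactly $\delta$. In particular, it is finite if and only if (1) holds.*
2. *If $c_j\ge r$ for all $j$ and $c\ge r(N+r-1)+1$, the true tensor is the only completion.*

*Proof sketch.* With $\omega$ fixed, (3) splits into $r$ linear systems, one for each column of $H$. Since stresses exist for generic $H$, this gives a lower bound on the dimension of the family of stresses. Schubert calculus gives an upper bound. Under dispersion, the two bounds are compatible only if $\dim W=r(r-1)$, which yields Lemma 3 and part 1. For part 2, every completion satisfies $f_x^\top B_{j(x)}=f_x^\top D_{j(x)}$. The $f_x$ are generic, so the trisecant lemma forces $B$ to have the same eigenvectors as $D$. ∎

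Extra readings cannot create completions. The finiteness and uniqueness conclusions therefore extend to any deployment that contains a dispersed one meeting the relevant count.

### 3.5 Deployments That Are Not Dispersed

**Theorem 2.** *Suppose that no home has two meters, all ages are at most $K\le r$, and $c_j\ge r$ for all $j$. If*
$$\sum_j d_j\ \ge\ r(r-1)+r(K-1),\tag{5}$$
*there are finitely many completions. If (5) still holds after one appliance with $d_j>0$ is omitted from the sum, the completion is unique.*

*Proof sketch.* Specialize the homes so that each selected meter contributes to a single column of $W$. Filling all $r$ columns becomes a load-balancing problem, which a greedy assignment solves with the stated slack. The omitted appliance then rules out each of the finitely many false eigenbases. ∎

## 4 Evaluation of Deployment Policies

This section derives consequences of the theorems. We report no experiments.

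### 4.1 Monthly Roll-out

Suppose that $L$ meters are installed each month, as in [1]. After $t$ months there are $L$ meters of each age $1,\dots,t$. Let $t^*$ be the least $t$ with
$$L\,t(t+1)/2\ \ge\ r(N+r-1).\tag{6}$$
The *round-robin* policy cycles through the appliances and uses a new home for every meter.

**Corollary 1.** *Before month $t^*$, every policy leaves infinitely many completions. Suppose that*
$$M\ge Lt^*,\qquad Nt^*\le r(r-1),\qquad t^*+\lceil Lt^*/N\rceil\le r/2+\sqrt{2r}.$$
*Then round-robin leaves finitely many completions at month $t^*$, and exactly one if (6) is strict.*

For example, take $r=18$, $N=30$ and $L=45$. The threshold is 846 readings. No policy succeeds after five months, when there are 675 readings. Round-robin determines the whole tensor after six months, although each appliance has only nine meters. In the range of Corollary 1, adaptive selection cannot make the set of completions finite any earlier.

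### 4.2 When Counting Fails

**Proposition 1.**

1. *If all meters lie in fewer than $r$ homes and all ages are below $r$, there are infinitely many completions, however many appliances are metered.*
2. *Let $N=2$, with all meters in different homes. Give appliance 1 exactly $r$ meters of age $2$, and appliance 2 exactly $r-1$ meters of age $r$. Then (1) holds with $c=r(N+r-1)$. The set of completions is finite if $r$ is even and infinite if $r$ is odd.*

For part 1, take $r=4$ and meter seven appliances in the same two homes for three months. The 42 readings exceed the threshold of 40, yet they leave a continuum of completions. The same fourteen meters placed in fourteen different homes give a unique completion, by Theorem 1.

Part 2 shows that using different homes is not enough. Thus neither half of the definition of dispersion can simply be dropped.

## 5 Discussions

Several questions remain open.

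- **The boundary case.** When $c=r(N+r-1)$, Theorem 1 gives finiteness but not the number of completions.
- **A full classification.** We do not know all exceptions to (1). With one meter per home, Theorem 2 confines them to a window of $r(K-1)$ readings. We do not claim that the constant $1/2$ in the dispersion condition is optimal.
- **Noise and computation.** Our results concern exact data. They give neither a noise bound nor an efficient algorithm at the threshold, and adaptive selection may well help with both.

## 6 Conclusion

The bills reduce energy breakdown to $r(N+r-1)$ unknowns. For dispersed deployments in which every appliance has at least $r$ readings, that many readings leave finitely many breakdowns, and one more leaves only the true one. Concentrated deployments can fail despite meeting the count, in one family only at odd rank.

## Supplementary

Write $[r]=\{1,\dots,r\}$. Let $\mathbf 1_J$ be the indicator vector of $J\subseteq[r]$, let $\mathbf 1_m$ be the $m$th unit vector, and put $V_m=\{f\in\mathbb C^r:f_m=0\}$. Orthogonality refers to the bilinear pairing $\langle\Omega,Z\rangle=\sum_{l,m}\Omega_{lm}Z_{lm}$. For generic $S$, the space $F_k$ projects onto any set of at most $k$ coordinates.

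We use two published results, both over $\mathbb C$.

**(EH)** [17, Theorem 2.3]. Let $V$ be the space of polynomials in $\xi$ of degree at most $m$. The *osculating flag* at $z\in\mathbb C$ consists of the subspaces of polynomials divisible by the powers of $\xi-z$. In any Grassmannian of $V$, Schubert varieties for osculating flags at distinct points intersect *properly*: their intersection is empty or has codimension equal to the sum of their codimensions.

**(Trisecant lemma)** [18, Proposition 2.6]. If an irreducible projective variety has codimension at least $r$ in its linear span, then the span of $r$ general points of the variety meets it only in those points.

### Proof of Lemma 1

The bill matrix $HS^\top$ has rank $r$. In any completion with factors $H',A',S'$, the vector $a_0'$ therefore has no zero entry, and we may rescale it to all ones. Then $H'S'^\top=HS^\top$, so $s_k'=G^\top s_k$ and $h_i'=G^{-1}h_i$ for some invertible $G$. The entries of the completion are $s_k^\top B_jh_i$, with $B_j=G\operatorname{diag}(a_j')G^{-1}$.

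Conversely, every $B\in\mathcal C$ defines in this way a tensor of rank at most $r$ with the correct bills. The tensor determines $B$, because the $s_k$ and the $h_i$ each span $\mathbb C^r$. ∎

### Proof of Lemma 2

For the meters of appliance $j$, choose disjoint sets $J_x\subseteq[r]$ with $|J_x|\le\mu_x$ and total size $\min(c_j,r)$. At $h_x=\mathbf 1_{J_x}$, the diagonals of $U_j$ include every vector supported on $\bigcup J_x$. The generic rank of $\operatorname{diag}$ is therefore $\min(c_j,r)$. For generic homes $\dim U_j=c_j$, so $\dim U_j^0=d_j$.

The set $\mathcal C$ is irreducible. The tuples in which $B_1$ has distinct eigenvalues form a smooth dense open subset of dimension $r(N+r-1)$. Its tangent vectors at $D$ are uniquely written as
$$Z_j=[D_j,X]+\Delta_j,$$
where $X$ has zero diagonal and each $\Delta_j$ is diagonal.

Let $v(H,S,B)$ be the vector of readings, and put $\Psi(H,S,B)=(H,S,v)$. The change of basis
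$$(h,s,B)\mapsto(Gh,\ G^{-\top}s,\ GBG^{-1})$$
preserves $v$, and every orbit contains a point with diagonal $B$. Hence properties of $\Psi$ at a generic point also hold at $(H,S,D)$ for generic factors. In particular, the dimension of the fiber equals the dimension of the kernel of the differential.

This kernel is defined by $Z_j\perp U_j$ for all $j$. Given $X$, the condition for appliance $j$ can be solved for $\Delta_j$ exactly when $[D_j,X]\perp U_j^0$. The solutions then form an affine space of dimension $(r-c_j)_+$. Since $\langle\Omega,[D_j,X]\rangle=\langle[D_j,\Omega],X\rangle$, the admissible $X$ are those orthogonal to $W$. This proves the formula in (2). The inequality follows from $\dim W\le\min\{r(r-1),\sum_j d_j\}$.

At a generic positive point, the real reading map has locally constant rank. Its real fiber is thus locally a manifold of the same dimension. Near $D$, the matrix $G$ can be taken real and close to the identity, so the factors remain positive. ∎

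### A dimension bound

We use the following bound to prove Lemma 3. Fix generic $(A,S)$. Let $V=V_r$, and let $u_j$ be the restriction of $D_j-a_{jr}I$ to $V$. This map is invertible.

Fix integers $e_j\ge1$. Let $\mathcal R_j$ be the set of tuples $(f_x)_{j(x)=j}$, with $f_x\in F_{\mu_x}$, whose span $\Lambda_j$ has dimension $e_j$ and is not contained in $V$.

**Lemma 4.** *Fix $\rho$, and put $\kappa=r-1-\rho$ and $\sigma=\sum_j(e_j-1)-\rho$. The subset of $\prod_j\mathcal R_j$ on which*
$$\dim\sum_ju_j(\Lambda_j\cap V)=\rho$$
*is empty or has dimension at most $\sum_j\dim\mathcal R_j-\kappa\sigma$.*

*Proof.* The subspaces $u_j(F_{i+1}\cap V)$, for $0\le i\le r-1$, form a complete flag $\mathcal G_j$ in $V$. We first show that Schubert varieties for these flags intersect properly. Grassmannians are projective, so by semicontinuity one example of $(A,S)$ suffices.

Identify $V$, through coefficients, with the polynomials of degree at most $r-2$. Take
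$$s_1=\mathbf 1_r,\qquad s_{i+1}=(\xi-1)^{r-1-i}\ \ (1\le i<r),$$
$$a_{jr}=0,\qquad a_{jl}=z_j^{1-l}\ \ (l<r),$$
with distinct nonzero $z_j$. Then $u_j$ sends $p(\xi)$ to $p(\xi/z_j)$. So $\mathcal G_j$ is the osculating flag at $z_j$, and (EH) applies.

Now let $\Gamma$ be the Grassmannian of $\rho$-dimensional subspaces of $V$, which has dimension $\rho\kappa$. We may assume that the subset in the lemma is nonempty. Then
$$\mathcal J_j=\{(f,R)\in\mathcal R_j\times\Gamma:\ u_j(\Lambda_j\cap V)\subseteq R\}$$
has dimension $\dim\mathcal R_j+\rho\kappa-\kappa(e_j-1)$.

Let $b$ be an automorphism of $V$ preserving $\mathcal G_j$. Extend $u_j^{-1}bu_j$ to $\mathbb C^r=F_1\oplus V$ by the identity on $F_1$. The extension preserves $V$ and every $F_k$, so it preserves $\mathcal R_j$. Thus the stabilizer of $\mathcal G_j$ acts on $\mathcal J_j$, compatibly with its action on $\Gamma$.

The orbits of this stabilizer in $\Gamma$ are the Schubert cells. The fibers of $\mathcal J_j\to\Gamma$ over a cell $C_j$ are therefore isomorphic, and have dimension at most
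$$\dim\mathcal J_j-\dim C_j=\dim\mathcal R_j-\kappa(e_j-1)+\operatorname{codim}C_j .$$
By properness, $\dim\bigcap_jC_j\le\rho\kappa-\sum_j\operatorname{codim}C_j$. Adding these bounds shows that the fiber product of the $\mathcal J_j$ over $\Gamma$ has dimension at most $\sum_j\dim\mathcal R_j-\kappa\sigma$. Its projection contains the subset in the lemma. ∎

### Proof of Lemma 3

Discard the appliances and homes without meters. Let $P$ be the number of meters, which now equals the number of homes.

A nonzero stress with $\omega_{x\mu_x}=0$ would survive the shortening of $x$. So every nonzero stress has $\omega_{x\mu_x}\ne0$ for all $x$, and the stress space is a line. Consequently
$$c\ \le\ rn+\sum_jd_j\ =\ rn+\dim W+1\ \le\ r(n+r-1)+1.\tag{7}$$

Let $\mathcal I$ be the set of $(A,S,H,\omega)$ for which the solution space of (3) is a line containing $\omega$. This is a line bundle over a dense open set of factors, so it is irreducible. Let $\mathcal F$ be the closure of its projection to the $(A,S,\omega)$ coordinates. Let $\varphi$ be the dimension of the fiber of $\mathcal F$ over a generic $(A,S)$.

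Both $\mathcal I$ and $\mathcal F$ are invariant under simultaneous permutations of the $r$ latent coordinates. We work at a generic point of $\mathcal I$, with $\Lambda_j=\operatorname{span}\{f_x:j(x)=j\}$ and $e_j=\dim\Lambda_j$.

*Step 1: consequences of symmetry.* Each $\Lambda_j$ is nonzero, so it is not contained in every $V_m$. By symmetry and irreducibility, it is contained in none.

Suppose that $e_j=1$. Then $\Omega_j=fh^\top$, where $f$ has no zero entry. Also $h\ne0$, because the homes of appliance $j$ are linearly independent. This contradicts $\operatorname{diag}\Omega_j=0$, so $e_j\ge2$.

By symmetry again,
$$\rho=\dim\sum_j(D_j-a_{jm}I)(\Lambda_j\cap V_m)$$
does not depend on $m$. Define $\kappa$ and $\sigma$ as in Lemma 4. The $m$th column of $\Omega_j$ lies in $\Lambda_j\cap V_m$. For some $m$ these columns are not all zero, and then (3) shows that the displayed sum is not direct. Hence $\sigma\ge1$.

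*Step 2: a lower bound on $\varphi$.* Fix $(A,S,\omega)$. The equations (3) split into $r$ linear systems. The $m$th system has the $P$ unknowns $h_{xm}$, and reads
$$\sum_{j(x)=j}h_{xm}f_{xm}=0\ \ \text{ for each }j,\qquad \sum_xh_{xm}\,(D_{j(x)}-a_{j(x),m}I)f_x=0 .$$
The first $n$ equations are independent, by Step 1. On their solution space, the remaining equations have rank $\rho$. So the generic fiber of $\mathcal I\to\mathcal F$ has dimension at most $r(P-n-\rho)$. The fiber of $\mathcal I$ over a generic $(A,S)$ has dimension $rP+1$. Therefore
$$\varphi\ \ge\ r(n+\rho)+1.\tag{8}$$

*Step 3: an upper bound on $\varphi$.* Lemma 4 gives
$$\varphi\ \le\ \sum_j\dim\mathcal R_j-\kappa\sigma.\tag{9}$$
We claim that
$$\dim\mathcal R_j\le\min\{c_j,\ (e_j+1)r/2\}.\tag{10}$$
Order the meters of appliance $j$ from oldest to youngest. An element of $\mathcal R_j$ is a matrix $(\omega_{xk})$ of rank $e_j$, supported on a Young diagram with $c_j$ cells. This gives the first bound.

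Wherever a given $e_j\times e_j$ minor is nonzero, the entries in its rows or columns determine the matrix. Among all choices of $e_j$ rows and $e_j$ columns, the first ones cover the most cells. Indeed, for any choice, the $i$th remaining row or column has index at most $i+e_j$, so at least as many cells remain uncovered as for the first ones. Since $e_j\ge2$, dispersion gives the second bound in (10).

*Step 4: comparison.* Combining (7), (8), (9) and the first bound in (10) gives
$$\kappa\sigma\le r\kappa.\tag{11}$$
Next, $\sum_j(e_j+1)r/2=rn+r(\rho+\sigma)/2$. So (8), (9) and the second bound in (10) give
$$r\rho/2+1\ \le\ (r/2-\kappa)\,\sigma.\tag{12}$$

Suppose that $\kappa\ge1$. Then $\sigma\le r$ by (11), and $\kappa<r/2$ by (12). It follows that
$$(r/2-\kappa)\sigma\ \le\ \tfrac r2(r-2\kappa)\ \le\ \tfrac r2(r-1-\kappa)\ =\ r\rho/2,$$
which contradicts (12).

Thus $\kappa=0$ and $\rho=r-1$. Now (7) and (8) give
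$$r(n+r-1)+1\le\varphi\le c\le r(n+r-1)+1.$$
Equality throughout (7) proves part 1. Since $\varphi=c$, the variety $\mathcal F$ is the whole space of triples, which proves part 2. Finally, $\sum_j(e_j-1)=\rho+\sigma\ge r$, which proves part 3. ∎

### Proof of Theorem 1

*Part 1.* If there is no nonzero stress, then $\dim W=\sum_jd_j$. Otherwise, shorten meters until a circuit remains. This circuit is dispersed, and its space $W$ is contained in the original one. Lemma 3 then gives $\dim W=r(r-1)$. In both cases (2) is an equality.

*Part 2.* Here $\sum_jd_j>r(r-1)$, so the deployment contains a circuit. Let it involve $n$ appliances and $P$ meters. In Steps 1 and 2 below, $x$ ranges over the meters of this circuit. Let $B$ be any completion of the original deployment.

*Step 1: transferring the stress.* Consider $\Psi$ for the circuit. The stress space is a line, so the closure of the image of $\Psi$ is a hypersurface $\{Q=0\}$, with $Q$ irreducible. Thus
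$$Q\big(H,S,v(H,S,B')\big)=0\qquad\text{for all }H,S\text{ and all }B'\in\mathcal C.\tag{13}$$
For generic factors, $\nabla Q\ne0$ at the observed data. Put $\omega=\nabla_vQ$ at that point.

If $\omega=0$, differentiating (13) in $H$ and $S$ would give $\nabla Q=0$. So $\omega\ne0$. Differentiating (13) in $B'$ at $D$ shows that $\omega$ is a stress.

Each home has only one meter, so differentiating (13) in $h_x$ gives
$$\nabla_{h_x}Q+(B'_{j(x)})^\top f_x=0$$
for every $B'$ that produces the observed data. Applying this to both $B$ and $D$, we obtain
$$f_x^\top B_{j(x)}=f_x^\top D_{j(x)}\qquad\text{for all }x.\tag{14}$$

*Step 2: identifying the eigenvectors.* We claim that if $\beta\ne0$ and scalars $\lambda_j$ satisfy
$$f_x^\top D_{j(x)}\beta=\lambda_{j(x)}f_x^\top\beta\qquad\text{for all }x,\tag{15}$$
then $\beta$ is a multiple of a unit vector. This is a constructible condition on $(A,S,\omega)$, and it is invariant under scaling $\omega$. By Lemma 3(2), it suffices to prove it with $\omega$ fixed and generic, and $(A,S)$ generic.

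For $w\in\mathbb C^r$, write $\omega_x\cdot w=\sum_{k\le\mu_x}\omega_{xk}w_k$. Let $Y\subseteq\mathbb C^r\times\mathbb C^P$ be the closure of the set of points
$$y(w,\lambda)=\big(w,\ (\lambda_{j(x)}\,\omega_x\cdot w)_x\big),\qquad w\in\mathbb C^r,\ \lambda\in\mathbb C^n .$$
This is an irreducible cone of dimension $r+n$. Its linear span has dimension $r+\sum_je_j$, because the only linear relations among its coordinates are relations among the vectors $\omega_x$ within each appliance. By Lemma 3(3), $Y$ has codimension at least $r$ in its span.

The points
$$y_l=y\big((s_{1l},\dots,s_{rl}),\,(a_{jl})_j\big),\qquad l\in[r],$$
are $r$ general points of $Y$, and they are linearly independent. Condition (15) says that $\sum_l\beta_ly_l=y(w,\lambda)$ with $w_k=s_k^\top\beta$. By the trisecant lemma, this point is a multiple of a single $y_l$. The claim follows.

*Step 3: conclusion.* By (14), every common eigenvector of $B_1,\dots,B_N$ satisfies (15). These matrices have a common eigenbasis, so by Step 2 they are all diagonal. For each of the $N$ appliances, $B_j-D_j$ is now diagonal and orthogonal to the space $U_j$ of the original deployment. Since $c_j\ge r$, the map $\operatorname{diag}:U_j\to\mathbb C^r$ is onto. Hence $B_j=D_j$. ∎

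### Proof of Theorem 2

**Finiteness.** By Lemma 2, we must show that $\dim W=r(r-1)$. We ignore appliances with $d_j=0$.

*Weights.* List the ages of appliance $j$ as $\mu_1\ge\dots\ge\mu_p$. Since $p\le r$, we have $\sum_x(\mu_x-1)\ge d_j$. We can therefore write
$$d_j=\sum_{x\le q}(\mu_x-1)+\nu,\qquad 1\le\nu\le\mu-1,\qquad\mu:=\mu_{q+1}.$$
The meters after $q+1$ have total age $w=r+\nu-q-\mu\ge0$. Give each meter $x\le q$ the weight $\mu_x-1$, and give meter $q+1$ the weight $\min(\nu,w)$.

The total weight is $d_j-\ell$, where $\ell=(\nu-w)_+\le\nu$. If $\ell>0$, then $q=r-\mu+\ell$, and
$$d_j\ \ge\ q(\mu-1)+\ell\ =\ \ell r+(r-\mu)(\mu-1-\ell)\ \ge\ \ell r .$$
So appliance $j$ has weight at least $(1-1/r)d_j$. By (5), the weights of all appliances sum to at least $(r-1)(r+K-2)$.

*Colors.* Process the appliances one at a time. Give the weighted meters of each appliance distinct colors $m(x)\in[r]$, assigning larger weights to colors with smaller current total weight. All weights lie in $[0,K-1]$, so the totals of any two colors always differ by at most $K-1$.

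If some color ended with total at most $r-2$, the overall weight would be at most
$$(r-2)+(r-1)(r+K-3)=(r-1)(r+K-2)-1,$$
which is impossible. So for each color $m$ we can partition $[r]\setminus\{m\}$ into sets $I_x$, one for each meter of that color, with $|I_x|$ at most the weight of $x$.

*Specialization.* For each appliance, partition $[r]$ into sets $J_x$ as follows.

- For $x\le q$, take $J_x=\{m(x)\}$.
- Take $J_{q+1}$ of size $\mu-\nu$, containing $m(q+1)$ and disjoint from $I_{q+1}$. This is possible because $|I_{q+1}|\le w$ and $r-q-w=\mu-\nu$.
- For $x>q+1$, take $|J_x|=\mu_x$.

For $\tau\ne0$, set $h_x=\mathbf 1_{m(x)}+\tau\mathbf 1_{J_x\setminus\{m(x)\}}$ for colored meters, and $h_x=\mathbf 1_{J_x}$ for the others. At these homes, $\dim U_j=c_j$ and $\operatorname{diag}$ is onto. So $U_j^0$ varies continuously near them, and the value of $\dim W$ here is a lower bound for its generic value.

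Let $G_x$ be the space of $f\in F_{\mu_x}$ that vanish on $J_x$. For a meter of color $m$ on appliance $j$, and for $f\in G_x$, we have $fh_x^\top\in U_j^0$. Moreover,
$$[D_j,fh_x^\top]\ \longrightarrow\ (D_j-a_{jm}I)f\,\mathbf 1_m^\top\qquad\text{as }\tau\to0 .$$
It therefore suffices to show that, for generic $A$ and each $m$,
$$\sum_{m(x)=m}(D_{j(x)}-a_{j(x),m}I)\,G_x=V_m .$$
For fixed $m$, this is an open condition on $A$. The meters of color $m$ belong to different appliances, so we may test it at $a_{j(x)}=\mathbf 1_{I_x}$. The sets $I_x$ and $J_x$ are disjoint and have total size at most $\mu_x$. Hence the summand for $x$ consists of all vectors supported on $I_x$. These summands span $V_m$.

**Uniqueness.** Let $j_0$ be the omitted appliance. Fix generic values of $S$ and of the factors and homes of the other appliances. By the first part, those appliances have finitely many completions. In each of them, the first matrix has distinct eigenvalues. This is because $\Psi$ is generically finite, so the remaining tuples do not have dense image.

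There are thus finitely many candidate eigenbases, and they do not depend on $D_{j_0}$ or on the homes of $j_0$. Let $\mathfrak t$ be the algebra of matrices that are diagonal in one candidate basis. Suppose that $\mathfrak t$ can fit the readings of $j_0$ for a dense set of choices of $D_{j_0}$ and its homes. We show that this basis consists of multiples of unit vectors. Step 3 in the proof of Theorem 1 then gives uniqueness.

Shorten meters so that $c_{j_0}=r+1$. For generic homes, the reading vectors of diagonal matrices form an $r$-dimensional space. By assumption, this space is contained in the space of reading vectors of $\mathfrak t$. Since $\dim\mathfrak t=r$, the two spaces are equal. Hence $U_{j_0}^0\perp\mathfrak t$.

Some meter $x$ of $j_0$ has age $\mu\ge2$. Partition $[r]$ into sets with $|J_x|=\mu-1$ and $|J_{x'}|=\mu_{x'}$ for the other meters $x'$. Specialize to homes with exactly these supports. As above, $U_{j_0}^0$ varies continuously there. So $f^\top Bh_x=0$ for all $B\in\mathfrak t$ and all $f\in F_\mu$ vanishing on $J_x$.

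Varying the nonzero entries of $h_x$ gives $f^\top B\mathbf 1_m=0$ for each $m\in J_x$. As $J_x$ varies over the sets of size $\mu-1$ containing $m$, these vectors $f$ span $F_\mu\cap V_m$, which contains $F_2\cap V_m$. Writing $\pi(\beta)=(s_1^\top\beta,s_2^\top\beta)$, we conclude that
$$\pi(B\mathbf 1_m)\in\mathbb C\,\pi(\mathbf 1_m)\qquad\text{for all }B\in\mathfrak t\text{ and }m\in[r].$$

Apply this to the spectral projections in $\mathfrak t$. Every basis vector $\beta$ that occurs in the expansion of $\mathbf 1_m$ has $\pi(\beta)\in\mathbb C\pi(\mathbf 1_m)$, and at least one of them has $\pi(\beta)\ne0$. The $r$ lines $\mathbb C\pi(\mathbf 1_m)$ are distinct. So the $r$ basis vectors all have nonzero images, one on each line. The expansion of each $\mathbf 1_m$ therefore has a single term. ∎

### Proof of Corollary 1

After $t$ months, $c\le Lt(t+1)/2$. The first claim follows from Lemma 2.

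Under round-robin at month $t^*$, each appliance has at most $\lceil Lt^*/N\rceil$ meters. Since $r/2+\sqrt{2r}\le r+1$, no reading is lost to capping. By (4), the deployment is dispersed.

The ages are dealt cyclically in decreasing order, so any two of the $c_j$ differ by at most $t^*$. Their mean is at least $r+r(r-1)/N\ge r+t^*$. Hence every $c_j\ge r$, and Theorem 1 applies. ∎

### Proof of Proposition 1

We compute the kernel of the differential, as in the proof of Lemma 2.

*Part 1.* Choose $\beta\ne0$ orthogonal to $s_1,\dots,s_{r-1}$, and $\gamma\ne0$ orthogonal to all metered homes. Then $s_k^\top[D_j,\beta\gamma^\top]h_x=0$ for every reading. Since $s_1$ has no zero entry, $\beta$ has at least two nonzero entries. So $\beta\gamma^\top$ is not diagonal, and it gives a nonzero kernel vector.

*Part 2.* We have $c_1=2r$ and $c_2=r(r-1)$, which gives the count. Let $\gamma\neq 0$ be orthogonal to the $r-1$ homes of appliance 2. Generically it has no zero entry.

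The readings of appliance 2 say exactly that $Z_2=\beta\gamma^\top$ for some $\beta\in\mathbb C^r$. This determines $\Delta_2$ and gives
$$X_{lm}=\frac{\beta_l\gamma_m}{a_{2l}-a_{2m}}\qquad(l\ne m).$$

The readings of appliance 1 say that every column of $Z_1$ is orthogonal to $F_2$. The line $F_2\cap V_m$ is spanned by $s_{2m}s_1-s_{1m}s_2$. So the condition on column $m$ can be solved for $(\Delta_1)_{mm}$, and then uniquely, if and only if $\sum_l\beta_lC_{lm}=0$, where
$$C_{lm}=(s_{1l}s_{2m}-s_{2l}s_{1m})\,\frac{a_{1l}-a_{1m}}{a_{2l}-a_{2m}}\quad(l\ne m),\qquad C_{mm}=0 .$$
The kernel of the differential is therefore isomorphic to the kernel of $C$.

The matrix $C$ is skew-symmetric, so it is singular when $r$ is odd. When $r$ is even, put $a_{2,2i}=a_{2,2i-1}+\tau$ for $i\le r/2$, keeping the other parameters generic. As $\tau\to0$, exactly one term of the Pfaffian of $C$ has order $\tau^{-r/2}$, and all other terms have smaller order. Hence $C$ is generically nonsingular. ∎
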